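# Ramp metering without sensors under constant demand: near-maximal throughput at an exponential cost in queue length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Savla showed that a freeway with capacity drop, unknown parameters and unknown constant demand can be metered at maximal throughput using measurements at its entrances alone. This paper studies what happens when those measurements are removed too. Given bounds on the parameters, the demand and the initial queues, and meters that can open to the demand bound, we construct a pre-timed schedule that empties the ramps for every admissible demand in the throughput region scaled by $1-\varepsilon$. Its peak queue is at most exponential in $1/\varepsilon$. Three lower bounds, for freeways with a single bottleneck, show that exponential growth is unavoidable. For one ramp and a capacity known within a factor $R$, the optimal peak with $b$ bits of measurement in total is $R^{(1+o(1))/(2^b\varepsilon)}$, up to polynomial factors. For two or more ramps and initial queues above a constant, every schedule has an exponential peak even if all parameters are known. Among schedules that never let the mainline block a ramp, we find the exact exponent for large initial queues. With $I$ ramps and known parameters it is $\frac12+\dots+\frac1I$.

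## 1 Introduction

Ramp metering can raise the throughput of a freeway because a congested bottleneck discharges fewer vehicles than an uncongested one. A controller must hold vehicles back until the congestion dissolves, and then release them without causing it again. Most controllers use mainline detectors to do so.

The set-membership predictive controller (Set-PC) of Li and Savla [1] needs much less. For constant demand in the Cell Transmission Model (CTM) with capacity drop, it attains maximal throughput from measurements at the on-ramps and the mainline entrance. Those measurements are exact, and two consecutive queue readings give the demand as a real number. We ask how much further the sensing requirement can be reduced.

A ramp supplies some feedback by itself. It discharges at the metering rate while it has a queue, and at the demand rate afterwards. A meter that opens slowly enough therefore never releases much more than the demand, without knowing what the demand is. We determine what this effect achieves and what it costs. Throughout, the demand is constant and $\varepsilon$ is its relative distance from the boundary of the throughput region.

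1. **No sensor is needed for any fixed $\varepsilon>0$** (Theorem 1). Given bounds on the parameters, demand and initial queues, one pre-timed schedule empties all ramps from every mainline state. Its peak queue is at most $(IR)^{1/\varepsilon}$ times a polynomial in $1/\varepsilon$. Here $I$ is the number of ramps and $R$ measures the uncertainty in capacity.
2. **Each bit of measurement halves the exponent** (Theorem 2). For one ramp with unknown capacity, the optimal exponent with $b$ bits is $2^{-b}\ln R$, whatever the bits measure. No fixed number of bits gives maximal throughput.
3. **Knowing the parameters does not remove the exponential** (Theorem 3). If two ramps share a lane drop and the initial queues may exceed a constant, every schedule has a peak of at least $e^{c/\varepsilon}$.
4. **The exact exponent for nonblocking schedules** (Theorem 4). At a lane drop with large initial queues, our schedule has the best exponent among those under which the mainline never blocks a ramp. That exponent is $\frac12+\dots+\frac1I$ for known capacity and $\ln(IR)$ for $R\ge2$.

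The lower bounds in items 2 and 3 allow the controller to cause and clear congestion as often as it likes. We do not determine the exact exponent for several ramps when blocking is allowed.

Section 2 reviews related work, and Section 3 sets up the model. Section 4 defines the schedule, Section 5 states the results, and Section 6 concludes. All proofs are in the Appendix.

We write $[n]=\{1,\dots,n\}$, $|x|$ for the $\ell_1$ norm, and $e_j$ for the $j$th unit vector. Vector inequalities are componentwise, and $a^+=\max\{a,0\}$. For an input $u$, let $U_j[s,t)=\sum_{k=s}^{t-1}u_j(k)$. The symbol $o(1)$ refers to $\varepsilon\to0$ and is uniform over controllers and initial queues.

## 2 Literature Review

### 2.1 Ramp metering

Pre-timed metering goes back to Wattleworth and Berry [2], where the rates are computed from known demands. Feedback laws such as ALINEA [3] use mainline occupancy. The adaptive controller of Karafyllis, Kontorinaki and Papageorgiou [4] handles unknown parameters by measuring all densities and outflows. Pooladsanj, Savla and Ioannou [5] give traffic-responsive policies with throughput guarantees in a microscopic model.

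The closest work is [1]. We take from it the model, the throughput criterion, and the plan of clearing the mainline before matching the demand. We are not aware of earlier throughput guarantees near capacity, or lower bounds, for metering under capacity drop with neither measurements nor knowledge of the demand.

### 2.2 Control with limited information

Data-rate theorems bound the number of bits per unit time needed for stabilization [6]. We instead count bits over the whole run. Reducing a controller to a finite list of open-loop inputs is the idea behind invariance entropy [7]. A large transient as the cost of a stronger asymptotic guarantee recalls the peaking phenomenon [8]. The transient cost of learning service rates from feedback is studied in [9].

Our proofs use Lindley's recursion [10]. The last step of the proof of Theorem 4 discards one ramp at a time. It adapts the averaging argument that produces harmonic numbers in the cup game [11].

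## 3 Problem formulation

### 3.1 Traffic flow dynamics

We use the CTM [12, 13] in the form given in [1]. Cell $i\in[I]$ holds $x_i\in[0,x_i^{\rm jam}]$ vehicles. Its on-ramp has queue $q_i\ge0$, constant demand $\lambda_i\geq 0$ and metering rate $u_i\in[0,\bar u_i]$. The dynamics are

$$x_i(t+1)=x_i+\beta_{i-1}f_{i-1}-f_i+r_i,\qquad q_i(t+1)=q_i+\lambda_i-r_i,\tag{1}$$

$$r_i=\min\{u_i,\ q_i+\lambda_i,\ x_i^{\rm jam}-x_i-\beta_{i-1}f_{i-1}+f_i\},\tag{2}$$

with right-hand sides evaluated at time $t$. Here $f_0=0$, $f_I=d_I(x_I)$, and $f_i=\min\{d_i(x_i),s_{i+1}(x_{i+1})\}$ otherwise, where

$$d_i(x)=\begin{cases}v_ix,&x\le x_i^{\rm crit}:=C_i/v_i,\\ \alpha_iC_i,&x>x_i^{\rm crit},\end{cases}\qquad s_i(x)=\min\Big\{\frac{w_i}{\beta_{i-1}}(x_i^{\rm jam}-x),\,C_{i-1}\Big\}.$$

The parameter $\theta$ consists of the speeds $v_i,w_i\in(0,1]$, turning ratios $\beta_i\in(0,1)$, capacity drop rates $\alpha_i\in(0,1)$, capacities $C_i>0$ and jam densities.

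Cell $i$ is *congested* if $x_i>x_i^{\rm crit}$. Ramp $i$ is *blocked* at time $t$ if $r_i<\min\{u_i,q_i+\lambda_i\}$. In that case $x_i(t+1)=x_i^{\rm jam}$. As in [1], an uncongested cell does not restrict the flow into it:

**Assumption 1.** Every parameter considered satisfies $x_i^{\rm crit}<x_i^{\rm jam}$ for all $i$, and $s_i(x_i^{\rm crit})=C_{i-1}$ for $i\ge2$.

### 3.2 Equilibrium analysis

When no cell is congested, $x(t+1)=\mathbf Ax(t)+r(t)$. The nonnegative matrix $\mathbf A$ has entries $\mathbf A_{ii}=1-v_i$ and $\mathbf A_{i,i-1}=\beta_{i-1}v_{i-1}$, and zeros elsewhere. Put $x^{\rm unc}(\lambda)=\sum_{k\ge0}\mathbf A^k\lambda$. The maximal throughput region of [1] is

$$\Lambda(\theta)=\{\lambda\ge0:\ x^{\rm unc}(\lambda)\le x^{\rm crit}\}=\Big\{\lambda\ge0:\ \sum_{j\le i}\beta_j\cdots\beta_{i-1}\lambda_j\le C_i,\ i\in[I]\Big\}.$$

Our lower bounds concern freeways whose only bottleneck is the last cell.

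**Definition 1.** Let $B_j=\beta_j\cdots\beta_{I-1}$, with $B_I=1$. A *lane drop with uncertainty $R\ge1$* is a family of freeways in which $C:=C_I$ ranges over $[1,R]$, all other parameters are fixed and known, and

$$\alpha_jB_jC_j>R\quad(j<I),\qquad B_j\bar u_j\ge R\quad(j\le I).$$

Taking the smallest capacity to be $1$ is a choice of units. For a lane drop, we always multiply the vehicle counts and flows of cell $j$ and ramp $j$ by $B_j$. This gives the same model with every $\beta_j=1$. Then $\Lambda=\{\lambda\geq 0:|\lambda|\le C\}$, and $N=|x|+|q|$ satisfies

$$N(t+1)=N(t)+|\lambda|-f_I(t),\qquad f_I(t)\le C.\tag{3}$$

In these units, let $X=|x^{\rm jam}|$ and $u_{\max}=\max_j\bar u_j$.

### 3.3 Control with few measurements

A *schedule* is a sequence $u(0),u(1),\dots$ fixed in advance.

A *$b$-bit controller* is a deterministic controller that asks at most $b$ yes/no questions during a run, at times of its choosing, and receives no other information. The questions may concern the state, the demand or the parameters, and may depend on earlier answers. Such a controller produces at most $2^b$ different input sequences. Schedules are the case $b=0$.

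The *peak* of a run is $\sup_t|q(t)|$.

## 4 The slow-opening schedule

Let $\Theta$ be a compact set of possible parameters. Choose $p\in\mathbb R^I_{>0}$ such that $p_je_j\in\Lambda(\theta)$ for all $j$ and all $\theta\in\Theta$. Thus $p_j$ is a rate that is known to be safe when only ramp $j$ is used. Let $R\ge1$ satisfy $Rp\le\bar u$, and let $Q\geq 0$. The vectors $Rp$ and $Qp$ will bound the demand and the initial queues. Prior bounds of this kind are also assumed in [1].

For $\varepsilon\in(0,1/4]$, set

$$\delta=\varepsilon^2,\qquad a=\frac{1-\delta}{I},\qquad \ell=\lceil K_0\ln(1/\varepsilon)\rceil,\qquad t_1=\ell+\Big\lceil\frac{Q/a+2\ell}{\delta}\Big\rceil,$$

where $K_0$ depends only on $\Theta$ (Lemma 1). Let $\psi$ be a nondecreasing function on $[a,R]$ with $\psi(y)\ge y$. The schedule is $u(t)=\varphi(t)p$, in three phases:

- **Clear.** For $t<\ell$, let $\varphi(t)=0$.
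- **Hold.** For $\ell\le t\le t_1$, let $\varphi(t)=a$.
- **Open.** For $t>t_1$, define $\varphi(t)$ by
$$\int_a^{\varphi(t)}\frac{dy}{\psi(y)}=(\varepsilon-2\delta)\ln\frac t{t_1}\tag{4}$$
until $\varphi$ reaches $R$. From then on, $\varphi(t)=R$.

The *basic schedule* uses $\psi(y)=y$, so its meters open as the power law $a(t/t_1)^{\varepsilon-2\delta}$. For a lane drop, the *refined schedule* uses $p=(1,\dots,1)$ and

$$\psi(y)=\max\{y,1/n(y)\},\qquad n(y)=\lfloor(R+2\varepsilon)/y\rfloor .$$

**Remark 1.** A queue disappears roughly when the running mean of its metering rate reaches the demand. Under the power law, the rate exceeds its running mean by a factor of about $1+\varepsilon$, which the spare capacity absorbs. The refined schedule also uses the fact that at most $n(y)$ ramps can still have a queue at rate $y$.

## 5 Properties and limits of metering without sensors

### 5.1 Near-maximal throughput

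Define

$$\kappa(I,R)=\int_{1/I}^R\min\Big\{\frac1y,\Big\lfloor\frac Ry\Big\rfloor\Big\}\,dy .$$

Then $\kappa(1,R)=\ln R$ and $\kappa(I,1)=\frac12+\dots+\frac1I$. For $R\ge2$ we have $\kappa(I,R)=\ln(IR)$.

**Theorem 1.** *Let $\theta\in\Theta$ and $\lambda\in(1-\varepsilon)\Lambda(\theta)$, with $\lambda\le(1-\varepsilon)Rp$. Let $q(0)\le Qp$, and let $x(0)$ be arbitrary. Under the basic schedule:*

1. *No ramp is ever blocked, and no cell is congested at any time $t\ge\ell$.*
2. *All queues vanish in finite time, and $x(t)\to x^{\rm unc}(\lambda)$.*
3. *The peak is at most $K(1+Q)\varepsilon^{-3}(IR)^{1/\varepsilon}$, where $K$ depends only on $\Theta$, $p$ and $R$.*

*For a lane drop with uncertainty $R$, the refined schedule satisfies 1 and 2, and its peak is at most $(1+Q)e^{(\kappa(I,R)+o(1))/\varepsilon}$.*

**Remark 2.** The condition $\lambda\le(1-\varepsilon)Rp$ holds automatically if every $\Lambda(\theta)$ lies below $Rp$, as it does for a lane drop.

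### 5.2 Unknown capacity

Consider a lane drop with $I=1$ and $R>1$, that is, one cell of unknown capacity. Take the worst peak over all $C\in[1,R]$, all $\lambda\le(1-\varepsilon)C$ and all $x(0)$, with $q(0)=0$. Let $M_b(\varepsilon)$ be the infimum of this quantity over $b$-bit controllers, which may depend on $\varepsilon$.

**Theorem 2.** *There is a constant $K$ such that, as $\varepsilon\to0$ and uniformly in $b\ge0$,*

$$\varepsilon^3R^{(1-o(1))/(2^b\varepsilon)}-x^{\rm jam}\ \le\ M_b(\varepsilon)\ \le\ K\varepsilon^{-3}R^{1/(2^b\varepsilon)} .$$

*The upper bound needs only one $b$-bit reading of the queue. Moreover, for every $b$, no $b$-bit controller keeps the queue bounded for all $C\in[1,R]$, all $\lambda<C$ and all $x(0)$, with $q(0)=0$.*

**Remark 3.** A peak polynomial in $1/\varepsilon$ is therefore achievable if and only if

$$b\ge\log_2(1/\varepsilon)-\log_2\ln(1/\varepsilon)-O(1).$$

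Bits taken from mainline detectors do not improve the exponent. The lower bound extends to every $I$, by leaving the upstream cells and ramps empty.

**Example 1.** The simulations in [1] place the capacity in $[16,24]$, so $R=1.5$. For one ramp, the factor $R^{1/(2^b\varepsilon)}$ with $b=0$ is about $58$ at $\varepsilon=0.1$ and about $4\cdot10^{17}$ at $\varepsilon=0.01$. Four bits reduce the latter to about $13$. These figures omit the polynomial factors.

### 5.3 Known parameters

With one ramp and known capacity, a schedule can clear the cell and then meter at capacity. With two ramps, the capacity left for one ramp depends on the unknown demand at the other.

**Theorem 3.** *Consider a lane drop with $I\ge2$ and $R=1$. There are $c,\varepsilon_0,Q_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $Q\ge Q_0$. Suppose that a schedule keeps the queues bounded for each demand with $|\lambda|=1-\varepsilon$ and each initial state with $\max_jq_j(0)\le Q$. Then there is a ramp $j$ such that every demand with $\lambda_j\ge7/8$ has peak at least $Qe^{c/\varepsilon}$, from every initial state.*

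**Remark 4.** Letting $\varepsilon\to0$ shows that no schedule stabilizes the whole interior of the throughput region from all initial queues up to $Q_0$. Letting $Q\to\infty$ shows that, for fixed $\varepsilon\le\varepsilon_0$, no schedule stabilizes $(1-\varepsilon)\Lambda$ from all initial states. Hence neither the slack nor the bound on the initial queues can be dropped from Theorem 1.

### 5.4 The exact exponent for nonblocking schedules

For a lane drop and given $\varepsilon,Q$, consider the runs with $C\in[1,R]$, $|\lambda|=(1-\varepsilon)C$, $x(0)=0$ and $q_j(0)=Q$ for all $j$. A schedule is *nonblocking* if no ramp is blocked in any of these runs. Congestion is still allowed. Set-PC likewise excludes blocking through its state constraints, and both schedules of Section 4 are nonblocking.

**Theorem 4.** *Consider a lane drop with $I\ge2$ and $R\ge1$. For every $\eta>0$ there are $\varepsilon_0,Q_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $Q\ge Q_0$, the worst peak of every nonblocking schedule over these runs is at least*

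$$Q\,e^{(\kappa(I,R)-\eta)/\varepsilon}.$$

**Remark 5.** This matches the refined schedule. The exponent does not depend on the speeds, turning ratios, jam densities or capacity drop rates. It also shows that, within this class, opening the ramps in any other order cannot improve the exponent obtained by opening them together.

## 6 Conclusion and Future Work

For constant demand and bounded initial queues, the entrance measurements of [1] can be removed if any fixed fraction $\varepsilon$ of the throughput is given up. At a lane drop with unknown capacity or several ramps, the cost is a queue exponential in $1/\varepsilon$, and maximal throughput is out of reach without measurements.

Two questions remain open. One is whether deliberate blocking can lower the exponent $\kappa(I,R)$ when $I\ge2$. The other is the trade-off between bits and queue length for several ramps.

## References

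[1] Z. Li and K. Savla, "Output-feedback adaptive model predictive control for ramp metering: a set-membership approach," arXiv:2308.05265.

[2] J. A. Wattleworth and D. S. Berry, "Peak-period control of a freeway system: some theoretical investigations," *Highway Research Record*, no. 89, 1965.

[3] M. Papageorgiou, H. Hadj-Salem, and J.-M. Blosseville, "ALINEA: a local feedback control law for on-ramp metering," *Transportation Research Record*, no. 1320, 1991.

[4] I. Karafyllis, M. Kontorinaki, and M. Papageorgiou, "Robust global adaptive exponential stabilization of discrete-time systems with application to freeway traffic control," arXiv:1509.00257.

[5] M. Pooladsanj, K. Savla, and P. A. Ioannou, "Ramp metering to maximize freeway throughput under vehicle safety constraints," arXiv:2207.02360.

[6] G. N. Nair, F. Fagnani, S. Zampieri, and R. J. Evans, "Feedback control under data rate constraints: an overview," *Proc. IEEE*, vol. 95, 2007.

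[7] F. Colonius and C. Kawan, "Invariance entropy for control systems," *SIAM J. Control Optim.*, vol. 48, 2009.

[8] H. J. Sussmann and P. V. Kokotović, "The peaking phenomenon and the global stabilization of nonlinear systems," *IEEE Trans. Automat. Control*, vol. 36, 1991.

[9] D. Freund, T. Lykouris, and W. Weng, "The transient cost of learning in queueing systems," arXiv:2308.07817.

[10] D. V. Lindley, "The theory of queues with a single server," *Proc. Cambridge Philos. Soc.*, vol. 48, 1952.

[11] P. Dietz and D. Sleator, "Two algorithms for maintaining order in a list," *Proc. ACM STOC*, 1987.

[12] C. F. Daganzo, "The cell transmission model: a dynamic representation of highway traffic consistent with the hydrodynamic theory," *Transportation Research B*, vol. 28, 1994.

[13] G. Gomes, R. Horowitz, A. A. Kurzhanskiy, P. Varaiya, and J. Kwon, "Behavior of the cell transmission model and effectiveness of ramp metering," *Transportation Research C*, vol. 16, 2008.

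## 7 Appendix

### 7.1 Technical Results

**Lemma 1.** *There is $K_0>0$, depending only on $\Theta$, with the following property. Let $x$ be any mainline state, and let $x'$ be the state reached from $x$ after $\ell$ steps with $u=0$. Then $\mathbf A^\ell x\le\delta x^{\rm crit}$, and $\mathbf A^kx'\le\delta x^{\rm crit}$ for all $k\ge0$.*

*Proof.* Let $V(x)=\sum_i(I-i+1)x_i$, so that $|x|\le V(x)\le I|x|$. A step with $u=0$ lowers $V$ by at least $\sum_if_i$.

If no cell is congested, this sum is $\sum_iv_ix_i$. Otherwise, by Assumption 1, the most downstream congested cell has $f_i=\alpha_iC_i$. By compactness of $\Theta$, in both cases the sum is at least $\gamma V(x)$ for a fixed $\gamma\in(0,1)$. The same computation gives $V(\mathbf Ax)\le(1-\gamma)V(x)$ for all $x\ge0$.

Choose $K_0$ so that $(1-\gamma)^\ell I|x^{\rm jam}|\le\delta\min_ix_i^{\rm crit}$ for all $\theta\in\Theta$ and $\varepsilon\le1/4$. ∎

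The next lemma limits the number of capacities that one schedule can serve.

**Lemma 2.** *Consider a lane drop with $I=1$ and a schedule $u$. Let $S\subset[1,R]$ be a nonempty finite set whose consecutive elements have ratio at least $1+\varepsilon^2$. Suppose that for each $C\in S$, the run with $\lambda=(1-\varepsilon)C$, $x(0)=x^{\rm jam}$ and $q(0)=0$ satisfies $\sup_tN(t)\le M$. Then, for small $\varepsilon$, there are $C\in S$ and a time $t^*$ such that*

$$\frac c\varepsilon\le t^*\le\frac{2M}{\varepsilon^2},\qquad t^*\ge\sqrt\varepsilon\,e^{(1-o(1))\varepsilon\,\#S},\qquad U[0,t^*)\le(C+o(1))t^* .$$

*The constant $c>0$ and the $o(1)$ terms depend only on the lane drop.*

*Proof.* **Step 1: each run has a long efficient stretch.** For $C\in S$, let $t_C$ be the first time at which $N\le x^{\rm crit}$, or $\lceil M/\varepsilon^2\rceil$ if that is smaller. Note that $M\ge x^{\rm jam}>R/v\ge 1$. By (3), $N$ falls by at most $\varepsilon R$ per step, so $t_C\ge c/\varepsilon$. Also by (3),

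$$\sum_{t<t_C}\Big(1-\frac{f(t)}C\Big)=\varepsilon t_C+\frac{N(t_C)-N(0)}C\le(\varepsilon+\varepsilon^2)t_C.\tag{5}$$

Every summand is nonnegative. Hence the cell is congested at no more than $2\varepsilon t_C/(1-\alpha)$ of these times.

**Step 2: one signal describes all the runs.** Choose an integer $m\geq1$ with $m=O(\ln(1/\varepsilon))$ and $(1-v)^mu_{\max}\le\varepsilon^2$. Call $t<t_C$ *regular* if $t\ge m$ and the cell is uncongested at times $t-m,\dots,t$. The cell is congested at time $0$, so at most $\nu t_C$ times are irregular, where

$$\nu=\frac{2(m+1)\varepsilon}{1-\alpha}=O(\varepsilon\ln(1/\varepsilon)).$$

Define $z(0)=0$ and $z(k+1)=(1-v)z(k)+vu(k)$. This sequence does not depend on $C$.

Let $t$ be regular and $t-m\le k<t$. Then $x(k+1)\le x^{\rm crit}<N(k+1)$. So $q(k+1)>0$ and the ramp is not blocked at time $k$, which forces $r(k)=u(k)$. Thus $f=vx$ obeys the same recursion as $z$ on this window, and $|z(t)-f(t)|\le\varepsilon^2$. With $\zeta=z-\varepsilon^2$, we obtain $f-2\varepsilon^2\le\zeta\le f\le C$ at regular times.

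Let $h=\sqrt\varepsilon$ and

$$F(t,C)=\sum_{k<t}\min\big\{(1-\zeta(k)/C)^+,\,h\big\}.$$

This function is nondecreasing in both arguments. By (5), every $C\in S$ satisfies

$$\#\{k<t_C:\zeta(k)>C\}\le\nu t_C,\qquad F(t_C,C)\le\varepsilon_1t_C,\tag{6}$$

where $\varepsilon_1=\varepsilon+3\varepsilon^2+\nu h=(1+o(1))\varepsilon$.

**Step 3: counting on one time scale.** Fix $\tau\ge1$. Let $c_1<\dots<c_n$ be the elements $C\in S$ with $\tau\le t_C<\tau/h$. Put

$$\tau_i=\min_{l\ge i}t_{c_l},\qquad H_i=F(\tau_i,c_i).$$

The $\tau_i$ are nondecreasing. By monotonicity of $F$ and (6), $H_i\le\varepsilon_1\tau_i$.

Among the times $k<\tau_i$, at most $\nu\tau_i/h$ have $\zeta(k)>c_i$. At most $2\varepsilon_1\tau_i/h$ have $1-\zeta(k)/c_i>h/2$. Both counts are $o(\tau_i)$. At every other time, replacing $c_i$ by $(1+\varepsilon^2)c_i$ raises the summand of $F$ by at least $(1-h/2)\varepsilon^2/(1+\varepsilon^2)$. Hence, for some $\varepsilon_2=(1-o(1))\varepsilon$,

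$$H_{i+1}\ge H_i+\varepsilon_2\varepsilon_1\tau_i\ge H_i+\varepsilon_2\max\{H_i,\varepsilon_1\tau\}.$$

So $H_i$ reaches $\varepsilon_1\tau$ within $\lceil1/\varepsilon_2\rceil$ steps, and then grows by a factor of at least $1+\varepsilon_2$ per step. Since $H_n\le\varepsilon_1\tau/h$,

$$n\le2+\frac1{\varepsilon_2}+\frac{\ln(1/h)}{\ln(1+\varepsilon_2)}=(1+o(1))\frac{\ln(1/h)}\varepsilon .$$

**Step 4: summing over scales.** Let $t^*=t_C$ be the largest of the stopping times. The scales $\tau=1,h^{-1},h^{-2},\dots$ up to $t^*$ number at most $\ln(t^*/h)/\ln(1/h)$. Therefore $\#S\le(1+o(1))\ln(t^*/h)/\varepsilon$, which is the exponential bound. Finally, by the recursion for $z$ and (6),

$$U[0,t^*)=\sum_{k<t^*}z(k)+\frac{z(t^*)}v\le(C+\varepsilon^2+\nu u_{\max})t^*+\frac{u_{\max}}v=(C+o(1))t^*.\qquad∎$$

### 7.2 Proof of Theorem 1

Let $\rho(t)$ be the ramp outflows obtained when the third term of (2) is omitted. They do not depend on the mainline. For $t\ge\ell$, put $s=\max\{\ell,t+1-\ell\}$. We claim that

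$$\rho(k)\le g\ \text{ for }s\le k\le t,\qquad\text{for some }g\in(1-\delta)\Lambda(\theta).\tag{7}$$

For $t\le t_1$, take $g=ap$ and use convexity of $\Lambda(\theta)$.

Now let $t>t_1$ and $y=\varphi(t)$. Then $s=t+1-\ell\ge(Q/a+2\ell)/\delta$. Suppose that queue $j$ is zero at some time $k\in[1,s]$. Then $u_j(k-1)\ge\lambda_j$. Since $u_j$ is nondecreasing, $\rho_j=\lambda_j$ from time $k$ on, and we set $g_j=\lambda_j$.

Call the other ramps *busy*, and set $g_j=p_jy$ for them. A busy ramp has $Qp_j+\lambda_js>U_j[0,s)$. By (4) and monotonicity of $\psi$,

$$y-\varphi(k)\le(\varepsilon-2\delta)\psi(y)\ln(t/k)\qquad(\ell\le k\le t).$$

Using $\sum_{k=1}^t\ln(t/k)\le t\le s+\ell$ and $a\le y\le\psi(y)$, we obtain

$$s\Big(y-\frac{\lambda_j}{p_j}\Big)\le Q+\sum_{k<s}(y-\varphi(k))\le\psi(y)\Big[\frac Qa+2\ell+(\varepsilon-2\delta)s\Big].$$

Thus every busy ramp satisfies

$$y-\lambda_j/p_j\le(\varepsilon-\delta)\psi(y).\tag{8}$$

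If $\psi(y)=y$, then $g\le\lambda/(1-\varepsilon+\delta)$. This gives (7), because $(1-\varepsilon)/(1-\varepsilon+\delta)\le1-\delta$.

The remaining case is the refined schedule with $\psi(y)=1/n$, where $n=n(y)\ge1$. If $n+1$ ramps were busy, (8) would give

$$|\lambda|\ge(n+1)y-\varepsilon\frac{n+1}n>R,$$

which is impossible. So at most $n$ ramps are busy, and $|g|\le(1-\varepsilon)C+\varepsilon-\delta\le(1-\delta)C$. This proves (7).

We prove item 1 by induction. No ramp is blocked while $u=0$, and $x(\ell)$ is uncongested by Lemma 1. Suppose that no ramp is blocked before time $t$ and no cell is congested at times $\ell,\dots,t$. By Lemma 1 and (7),

$$\mathbf Ax(t)+\rho(t)=\mathbf A^{t+1-s}x(s)+\sum_{k=s}^t\mathbf A^{t-k}\rho(k)\le\delta x^{\rm crit}+x^{\rm unc}(g)\le x^{\rm crit}.$$

So the third term of (2) is inactive at time $t$, and $x(t+1)$ is uncongested.

We have $\varphi(t)=R$ for all $t\ge t_2$, where

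$$t_2=t_1\exp\Big(\frac1{\varepsilon-2\delta}\int_a^R\frac{dy}{\psi(y)}\Big).$$

From then on, queue $j$ falls by at least $\varepsilon Rp_j$ per step until it vanishes. Afterwards $r=\lambda$, which gives item 2.

The peak is at most $|p|(Q+R(t_2+1))$, and $t_1=O((1+Q)\varepsilon^{-3})$. For the basic schedule, the integral equals $\ln(IR/(1-\delta))$. Since $1/(\varepsilon-2\delta)\le1/\varepsilon+4$, item 3 follows. For the refined schedule, the integral tends to $\kappa(I,R)$ by dominated convergence. ∎

### 7.3 Proof of Theorem 2

*Upper bound.* Let $R'=R^{1/2^b}$. Set $u(0)=0$, so that $q(1)=\lambda$. Use the $b$ bits to find the smallest $i\in\{0,\dots,2^b-1\}$ with $\lambda\le(1-\varepsilon)(R')^{i+1}$. Then $C\ge(R')^i$.

Continue with the basic schedule for capacities in $[(R')^i,R]$, with $p=(R')^i$, $Q=0$, and $R'$ in place of $R$. Its first input is also zero. The constants in Section 7.2 are uniform over $p,R'\in[1,R]$, so Theorem 1 gives the bound.

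*Lower bound.* The grid $\{(1+\varepsilon^2)^k:k\geq 0\}\cap[1,R]$ has at least $\varepsilon^{-2}\ln R$ points. For each grid point $C$, run the controller with $\lambda=(1-\varepsilon)C$ and $x(0)=x^{\rm jam}$. One input sequence is produced for at least a fraction $2^{-b}$ of the points. Let $S$ be the set of those points.

Apply Lemma 2 with $M$ equal to the worst peak plus $x^{\rm jam}$. It gives

$$M\ge\tfrac12\varepsilon^{5/2}R^{(1-o(1))/(2^b\varepsilon)},$$

and $\frac12\varepsilon^{5/2}\ge\varepsilon^3$ for $\varepsilon\le1/4$.

*Last assertion.* Suppose that such a controller exists. For each of its finitely many input sequences, let $y(u)=\liminf_tU[0,t)/t$. Choose $C\in[1,R]$ different from all these values.

One sequence $u$ keeps the queue bounded at capacity $C$ and demand $(1-\varepsilon)C$, from the jammed state, for arbitrarily small $\varepsilon$. Boundedness implies $y(u)\ge C$. Lemma 2 with $S=\{C\}$ implies $y(u)\le C$. This contradicts the choice of $C$. ∎

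### 7.4 Proof of Theorem 3

Give all but the last two cells and ramps zero demand and zero initial state. They stay empty, so we may assume $I=2$. Let $\varepsilon\le1/8$, and consider runs with $|\lambda|=1-\varepsilon$ and $q(0)=(Q,Q)$.

**Step 1: blocking wastes capacity.** Let $\omega=1-f_2\in[0,1]$ and

$$c_0=\min\{1-\alpha_2,\ v_2(\alpha_1C_1-1)\}>0.$$

We claim that $\omega(t+1)+\omega(t+2)\ge c_0$ whenever a ramp is blocked at time $t$. This is clear if cell 2 is congested at time $t+1$ or $t+2$. Otherwise the blocked ramp is ramp 1, so $f_1(t+1)=\alpha_1C_1$. Then

$$1\ge v_2x_2(t+2)\ge(1-v_2)(1-\omega(t+1))+v_2\alpha_1C_1,$$

which gives $\omega(t+1)\ge c_0$.

Let $D_k[s,t)$ be the sum of $\min\{u_k,q_k+\lambda_k\}-r_k$ over the times in $[s,t)$, and let $D=D_1+D_2$. With $K_1=4u_{\max}/c_0$, the claim and (3) give

$$D[s,t)\le K_1\big(N(t)-N(s)+\varepsilon(t-s)+2\big).\tag{9}$$

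Also, $q_k(t+1)=(q_k(t)+\lambda_k-u_k(t))^++D_k[t,t+1)$. By induction, for $t>s$,

$$q_k(t)\le\max\Big\{q_k(s)+\lambda_k(t-s)-U_k[s,t),\ \max_{s<m\le t}\big(\lambda_k(t-m)-U_k[m,t)\big)\Big\}+D_k[s,t).\tag{10}$$

**Step 2: a doubling inequality.** Define

$$W_k(y)=\sup_{s\le t}\big(y(t-s)-U_k[s,t)\big),\qquad G(y)=\max\{Q,W_1(y),W_2(y)\}.$$

Every run with $\lambda_k\ge y$ has $\sup_tq_k(t)\ge W_k(y)$. In particular, $G(y)$ is finite for $y\le7/8$. Since $u\ge0$, we also have $W_k(y')\le W_k(y)/3$ whenever $y'\le y/3$.

Let $L=72(K_1+1)$ and $Q_0=\max\{6X,\,12(5K_1+2)\}$. We claim that

$$G(y+L\varepsilon)>2G(y)\qquad(3/4\le y\le7/8).\tag{11}$$

Suppose not, and write $G=G(y)$. Let $j$ maximize $W_j(y)$, and let $i$ be the other ramp. Take $\lambda_j=y$ and $\lambda_i=1-\varepsilon-y\le y/3$. In this run there is a time $s$ with $N(s)\ge5G/6$. We show that every such time is followed by a time $t$ with $N(t)\ge N(s)+1$. This contradicts boundedness.

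Let $n_0=\lceil3G/(L\varepsilon)\rceil$. Since $W_k(y+L\varepsilon)\le2G$,

$$yn-U_k[m,m+n)\le2G-L\varepsilon n\le-G\qquad(n\ge n_0,\ m\ge0,\ k=1,2).\tag{12}$$

Choose $t\in[s,s+2n_0]$ to minimize $y(t-s)-U_j[s,t)$, and put $n=t-s$. By (12), $n>n_0$.

For both ramps, the first term of the maximum in (10) is at most $q_k(s)-G$. For ramp $j$, the second term is at most $0$, by the choice of $t$. For ramp $i$, it is at most $W_i(\lambda_i)\le G/3$. Since $|q(s)|\ge N(s)-X\ge2G/3$,

$$|q(t)|\le(|q(s)|-G)^++G/3+D[s,t)\le|q(s)|-G/3+D[s,t).$$

By (3), $|q(t)|-|q(s)|\ge-\varepsilon n-X$. Hence $D[s,t)\ge G/6-\varepsilon n$. Combining this with (9) and $\varepsilon n\le6G/L+2$ gives

$$K_1(N(t)-N(s))\ge\frac G6-(K_1+1)\varepsilon n-2K_1\ge\frac G{12}-4K_1-2\ge K_1 .$$

This proves (11).

**Step 3: iteration.** By (11), $G(7/8)\ge2^{\lfloor1/(8L\varepsilon)\rfloor}Q$. For small $\varepsilon$ this exceeds $Q$, so $G(7/8)=W_j(7/8)$ for some ramp $j$. The theorem follows. ∎

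### 7.5 Proof of Theorem 4

We may assume that the worst peak is finite and that $\eta\le1/3$. We prove the bound with $3I\eta$ in place of $\eta$.

Define $q_j(0;y)=Q$ and $q_j(t+1;y)=(q_j(t;y)+y-u_j(t))^+$. This is continuous and nondecreasing in $y\geq 0$. Since the schedule is nonblocking, it is the actual queue when $\lambda_j=y$.

Put $\bar\varepsilon=\varepsilon/(1-\varepsilon)$. Applying (3) with $C=|\lambda|/(1-\varepsilon)$ gives

$$\sum_j\big[q_j(t;\lambda_j)-q_j(t';\lambda_j)\big]\le\bar\varepsilon|\lambda|(t'-t)+X\tag{13}$$

whenever $t\le t'$ and $1-\varepsilon\le|\lambda|\le(1-\varepsilon)R$. Define

$$P=\sup_t\ \max_{|\lambda|=1-\varepsilon}\ \min_jq_j(t;\lambda_j)\in[Q,\infty),\qquad L=\Big\lfloor\frac P{8Iu_{\max}}\Big\rfloor .$$

Take $Q_0$ large enough that $P>8X$, $P\ge u_{\max}$ and $L\ge X/\eta$.

**Step 1: a long interval with total metering rate at most $1+\eta$.** Choose $\tau$ and $\lambda^*$ such that $|\lambda^*|=1-\varepsilon$ and $q_j(\tau;\lambda_j^*)\ge P/2$ for all $j$. Let $n$ be a multiple of $L$ in $[P/(8\varepsilon),P/(4\varepsilon)]$.

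We claim that for each $t\in[\tau,\tau+n]$, some $\lambda$ with $|\lambda|=1-\varepsilon$ has $q_j(t;\lambda_j)\ge P/(8I)$ for all $j$. Suppose not. Then the numbers

$$\mu_j=\inf\{y\ge0:q_j(t;y)\ge P/(8I)\}\in[0,\infty]$$

have sum greater than $1-\varepsilon$. Choose $\lambda\le\mu$ with $|\lambda|=1-\varepsilon$. We use three facts:

- If $\lambda_j>0$, then $q_j(t;\lambda_j)\le P/(8I)$.
- If $\lambda_j=0$, then queue $j$ is nonincreasing in time.
- Some $j$ has both $\lambda_j>0$ and $\lambda_j\ge\lambda_j^*$.

They show that the left side of (13), between times $\tau$ and $t$, is at least $P/2-P/8$. The right side is at most $P/4+X$, a contradiction.

For the demand given by the claim, every ramp discharges at its metering rate during $[t,t+L)$. Then (13) gives $\sum_jU_j[t,t+L)\le L+X$. Summing over consecutive windows,

$$\sum_jU_j[\tau,\tau+n)\le(1+\eta)n.\tag{14}$$

**Step 2: long queues drain slowly.** Let $A\subseteq[I]$ be nonempty. Let $y_j\ge0$, $j\in A$, satisfy $y(A):=\sum_{j\in A}y_j\le(1-\varepsilon)R$. Suppose that $q_j(t';y_j)>P$ for all $j\in A$. We claim that, for $t\le t'$,

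$$\sum_{j\in A}\big[q_j(t;y_j)-q_j(t';y_j)\big]\le\bar\varepsilon\max\{1,y(A)\}(t'-t)+IP.\tag{15}$$

By (13), it suffices to extend $y$ to a demand $\lambda$ with $|\lambda|=\max\{1-\varepsilon,y(A)\}$ and $q_i(t';\lambda_i)\le P$ for $i\notin A$.

If $y(A)\ge1-\varepsilon$, extend by zero, since $q_i(t';0)\le Q\le P$. Otherwise let $\mu_i'=\sup\{y\ge0:q_i(t';y)\le P\}$. If $y(A)+\sum_{i\notin A}\mu_i'<1-\varepsilon$, then some demand of total $1-\varepsilon$ has all its queues above $P$ at time $t'$. This contradicts the definition of $P$. So the extension can be chosen with $\lambda_i\le\mu_i'$.

**Step 3: a bound on the speed of opening.** From now on, measure time from $\tau$. Define

$$t_0=n,\qquad \Delta_k=\lceil\sqrt\varepsilon\,t_k\rceil,\qquad t_{k+1}=t_k+\Delta_k,$$

$$m_j(k)=\max_{l\le k}\frac{U_j[0,t_l)}{t_l},\qquad \xi_k=\frac{2\varepsilon R\Delta_k+(I+3)P}{t_k}.$$

Then $P/t_k\le8\varepsilon(1+\sqrt\varepsilon)^{-k}$. Consequently

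$$\xi_k=O(\varepsilon^{3/2}+P/t_k)=O(\varepsilon),\qquad \sum_kP/t_k=O(\sqrt\varepsilon).$$

Write $S_A(k)=\sum_{j\in A}m_j(k)$, and suppose that $S_A(k)\le R-\eta$. Put $y_j=m_j(k)+\xi_k$ for $j\in A$. For small $\varepsilon$ we have $y(A)\le(1-\varepsilon)R$. Also $q_j(t_k;y_j)\ge\xi_kt_k$.

Each of these queues stays above $2P$ throughout $[t_k,t_{k+1}]$. Indeed, at the first time that queue $j$ is at most $2P$, it still exceeds $2P-u_{\max}\ge P$. Then (15) for the set $\{j\}$ shows that it is at least $3P$, a contradiction.

So these ramps discharge at their metering rates on the whole window. Applying (15) to the ramps whose summand below is positive, we get

$$\sum_{j\in A}\big(U_j[t_k,t_{k+1})-y_j\Delta_k\big)^+\le\bar\varepsilon\max\{1,y(A)\}\Delta_k+IP .$$

By the definition of $m_j$,

$$m_j(k+1)-m_j(k)\le\frac{\big(U_j[t_k,t_{k+1})-m_j(k)\Delta_k\big)^+}{t_{k+1}}.$$

Since $\Delta_k/t_{k+1}\le\ln(t_{k+1}/t_k)$, these two bounds give

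$$S_A(k+1)-S_A(k)\le(1+o(1))\,\varepsilon\max\{1,S_A(k)\}\ln\frac{t_{k+1}}{t_k}+O(P/t_k).\tag{16}$$

In particular, the increment is at most $\eta/2$ for small $\varepsilon$.

**Step 4: discarding ramps.** Start with $A=[I]$ and $k=0$. Increase $k$ until $S_A(k)>R-\eta$, possibly by zero steps. Then remove from $A$ a ramp with the largest $m_j(k)$, and repeat until $A$ is empty. Every stage ends, because boundedness under the demand $(1-\varepsilon)Re_j$ forces $\lim_km_j(k)\ge(1-\varepsilon)R$.

By (14), the first stage starts with $S_A\le1+\eta$. By induction and (16), every stage ends with $S_A\le R+\eta$. So the stage with $i<I$ ramps starts with $S_A\le(R+\eta)i/(i+1)$.

The function $\Gamma(S)=\int_0^Sd\sigma/\max\{1,\sigma\}$ is concave and 1-Lipschitz. Let $t^*$ be the time at which the last stage ends. Divide (16) by $\max\{1,S_A(k)\}$ and sum over all stages:

$$(1+o(1))\,\varepsilon\ln\frac{t^*}n+o(1)\ \ge\ \Gamma(R)-\Gamma(1)+\sum_{i=1}^{I-1}\Big[\Gamma(R)-\Gamma\Big(\frac{Ri}{i+1}\Big)\Big]-2I\eta .$$

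The right side equals $\kappa(I,R)-2I\eta$. To see this, split the integral defining $\kappa$. The interval $[1/I,R/I]$ contributes $\ln R=\Gamma(R)-\Gamma(1)$. The interval $(R/(i+1),R/i]$ contributes the $i$th bracket, after the substitution $\sigma=iy$.

The last stage has a single ramp $j$ and starts with $m_j\le(R+\eta)/2\le R-\eta$. It therefore ends with $m_j\le R-\eta/2$. For small $\varepsilon$, the queue at time $t^*$ under the demand $(1-\varepsilon)Re_j$ is then at least

$$\frac\eta4t^*\ \ge\ \frac{\eta Q}{32\varepsilon}\,e^{(\kappa(I,R)-3I\eta)/\varepsilon}\ \ge\ Q\,e^{(\kappa(I,R)-3I\eta)/\varepsilon}.\qquad∎$$
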